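\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand\seq[1]{\tilde{#1}}
\newcommand\PAR{\mathbin{\,|\,}}
\newcommand\ch[1]{\mathit{#1}}
\newcommand\kw[1]{\mathbf{#1}}
\newcommand\FF{\mathbb{F}}

\begin{document}
\title{Limits of Work Analysis for the $\pi$-Calculus by Reduction to Sequential Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of Work Analysis for the $\pi$-Calculus}
\institute{}
\maketitle

\begin{abstract}
Shoshi et al.\ reduced termination of $\pi$-calculus processes to termination of
sequential programs, and asked whether complexity can be analyzed in the same way.
We study this question for \emph{order processes}, which have only top-level replicated
inputs, pass no channels, and can only guess, copy and compare integers in $[0,n]$.
On this class their reduction is exact for termination and span, and the span of a
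terminating process is $\Theta(n^\alpha)$ for a computable rational $\alpha$.
We prove that, for every rational $d>1$, it is undecidable whether the total work of an
order process is $O(n^d)$, even when the span is linear and the work is polynomial.
Hence no computable translation reduces this question exactly to one that a backend can
decide. We also give an order process whose work is $\Theta(n^{\log_3 6})$, a growth
rate that no sequential program with the same integer operations has.
\end{abstract}

\section{Introduction}\label{sec:intro}

We prove a limit on the analysis of $\pi$-calculus processes by reduction to sequential
programs. Shoshi, Ishikawa, Kobayashi, Sakayori, Sato and Tsukada~\cite{Shoshi} translate
a replicated input to a function definition, an output to a call, and parallel
composition to non-deterministic choice. Termination of the resulting program implies
termination of the process. They ask whether such a reduction can also be used for
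complexity analysis~\cite[Section~6]{Shoshi}. The two usual measures of complexity are the
\emph{span}, the length of the longest causal chain, and the \emph{work}, the total number
of communications~\cite{BG}.

With unrestricted arithmetic, complexity is undecidable on both sides of the reduction.
The informative case is one in which the sequential problem is completely solved.
Programs that only compare integers are such a case. By a theorem of Colcombet, Daviaud
and Zuleger~\cite{CDZ}, a terminating program of this kind runs in time
$\Theta(n^\alpha)$ on the range $[0,n]$, where $\alpha$ is rational and computable.
We call the corresponding processes \emph{order processes}. They fork but never join, and
the translation loses nothing about their termination or their span.

Their work is another matter. In the following process, $I$, $J$ and $K$ are intervals,
each represented by its two endpoints.
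\begin{align*}
 *f?(I,J,K).\ &\text{cut each of $I,J,K$ into three non-empty parts;}\\
 &f!(I_1,J_2,K_3)\PAR f!(I_2,J_3,K_1)\PAR f!(I_3,J_1,K_2)\\
 \PAR{}&f!(I_1,J_3,K_2)\PAR f!(I_2,J_1,K_3)\PAR f!(I_3,J_2,K_1)
\end{align*}
Cutting needs only guesses and comparisons. The translated program follows one of the six
outputs, and takes time $\Theta(n)$ on three copies of $[0,n]$. The work of the process is
$\Theta(n^{\log_3 6})$ (Example~\ref{ex:perm}). The exponent is transcendental, so no
sequential program of the same kind has this complexity.

Our main result is that such exponents can encode the halting problem. The difficulty is
that an order process cannot measure an interval. It cannot even test whether a guessed
point is a midpoint. We therefore use the fact that work is a \emph{maximum} over all
guesses. We assign a volume to each message, and let a round of outputs conserve volume
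only if the guessed lengths describe a run of a counter machine. A round that claims to
have reached the final state sends one extra message. We arrange that a false claim always
loses at least as much volume as this message adds. A true claim gains volume, and
repeating the gain at $\Theta(\log n)$ scales raises the exponent.

We establish the following about order processes.
\begin{itemize}
\item For each rational $d>1$, no algorithm distinguishes work $\Theta(n^d)$ from work
 $\Omega(n^{d+\varepsilon})$ for some $\varepsilon>0$. This holds for processes with linear
 span and polynomial work (Theorem~\ref{thm:main}).
\item In contrast, the translation of~\cite{Shoshi} followed by the algorithm
 of~\cite{CDZ} determines the span up to a constant factor (Theorem~\ref{thm:span}). It
 also decides the work bound $O(n^d)$ for $0\le d<1$. The case $d=1$ remains open.
\item The exponent of the work can be transcendental (Example~\ref{ex:perm}).
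\end{itemize}

Section~\ref{sec:lang} defines order processes and recalls their translation.
Section~\ref{sec:basic} constructs a round that can gain volume exactly when a machine
accepts, and Section~\ref{sec:degree} turns the gain into a change of exponent.
Sections~\ref{sec:related} and~\ref{sec:concl} cover earlier work and open questions.
The longer proofs are in the appendices.

\section{Source and Target Languages}\label{sec:lang}

\subsection{Order Processes}

We use a fragment of the $\pi$-calculus with integers of~\cite{Shoshi}. A \emph{rule} for a
channel $f$ is a replicated input
\[
 *f?(\seq x).\,\kw{let}\ \seq y=\seq\star\ \kw{in}\ \kw{if}\ \varphi\ \kw{then}\
 \bigl(f_1!(\seq z_1)\PAR\cdots\PAR f_r!(\seq z_r)\bigr)\ \kw{else}\ \mathbf 0 .
\]
It receives integers $\seq x$ and guesses integers $\seq y$. Each $\seq z_i$ is a tuple of
variables from $\seq x,\seq y$, and $\varphi$ is a conjunction of comparisons $u<v$ and
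$u\le v$ between these variables. For each guessed $y$, we require $\varphi$ to entail
$x\le y\le x'$ for some received $x,x'$. Every channel has a fixed arity. If a channel has
several rules, a message on it is received by any one of them.

An \emph{order process} $P$ is a parallel composition of finitely many rules, with a
distinguished binary channel $\ch{main}$. We write $P(n)$ for $P\PAR\ch{main}!(0,n)$ with
all channels restricted, where $n\ge1$. Every integer sent by $P(n)$ lies in $[0,n]$.

A \emph{call tree} is a finite tree labeled by messages, in which the children of each
inner node are the outputs of one application of a rule to that node. Any message may be a
leaf. Over the call trees with root $\ch{main}!(0,n)$, the \emph{work} $W_P(n)$ is the
supremum of the number of nodes, and the \emph{span} $S_P(n)$ is the supremum of the number
of nodes on a branch. A message causes at most three reduction steps, and a step releases a
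bounded number of messages. Thus counting reduction steps instead of messages changes the
work only by constant factors and terms.

An \emph{interval} is a pair of integers $X=(x,x')$ with $x<x'$, and its length is
$|X|=x'-x\ge1$. To \emph{cut} $X$ into $k$ parts is to guess
$x<y_1<\dots<y_{k-1}<x'$ and form the $k$ consecutive intervals. A rule can likewise cut
several intervals off the left end of $X$ and keep the possibly empty remainder.

\subsection{Sequential Programs}

When each channel has its own region, the basic translation of~\cite{Shoshi} maps the rule
above to the function definition
\[
 f(\seq x)=\kw{let}\ \seq y=\seq\star\ \kw{in}\ \kw{if}\ \varphi\ \kw{then}\
 f_1(\seq z_1)\oplus\cdots\oplus f_r(\seq z_r)\ \kw{else}\ (\,).
\]
Here $\oplus$ is non-deterministic choice, and we omit alternatives that stop immediately.
The call sequences of this program are exactly the branches of the call trees, so its
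running time is $\Theta(S_P(n))$. Only finitely many distinct messages exist for a given
$n$. Hence the program and $P(n)$ both terminate if $S_P(n)$ is finite, and both can
diverge otherwise.

We call an order process a \emph{sequential order program} if each rule has at most one
output. Its work equals its span. The translated program takes this form when each
alternative is written as a separate rule.

\begin{theorem}[span]\label{thm:span}
It is decidable whether an order process $P$ has $S_P(n)<\infty$ for all $n$. If so, then
$S_P(n)=\Theta(n^\alpha)$ for a rational $\alpha\in\{0\}\cup[1,\infty)$ that can be
computed from $P$.
\end{theorem}

This follows from~\cite{CDZ} by a routine encoding, given in Appendix~\ref{app:span}.
The next example shows that the theorem fails for work.

\begin{example}\label{ex:perm}
Consider the process of Section~\ref{sec:intro}, started on three copies of $(0,n)$.
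Cutting as evenly as possible gives a call tree with $6^{\lfloor\log_3n\rfloor}$ leaves.

For the upper bound we use an inequality of Bristiel and Caputo~\cite{BC}: if $p\ge1$ and
$A$ is a non-negative $k\times k$ matrix with rows $A_1,\dots,A_k$, then its permanent
satisfies
\[
 \mathrm{perm}(A)\le\max\{1,\;k!/k^{k/p}\}\prod_{i=1}^k\|A_i\|_p .
\]
Take $k=3$ and $3/p=\log_36$, so that the maximum is $1$. Let the rows be
$(|I_j|^{1/p})_j$, $(|J_j|^{1/p})_j$ and $(|K_j|^{1/p})_j$, and call
$(|I||J||K|)^{1/p}$ the volume of $f!(I,J,K)$. The inequality says that the six children
together have no more volume than their parent. Every volume is at least $1$, so there are
at most $n^{\log_36}$ leaves. Every inner node on $f$ has six children, so the work is
$\Theta(n^{\log_36})$. The exponent is transcendental by the Gelfond--Schneider theorem.
By Theorem~\ref{thm:span}, no sequential order program has this growth rate.\qed
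\end{example}

\section{Basic Construction}\label{sec:basic}

We first express the correctness of a computation by three tests on lengths. We then give
a way of imposing all three tests at once, and finally build the process.

\subsection{Encoding Computations by Lengths}

A \emph{machine} $M$ is a non-deterministic finite automaton with one initial and one
final state. Its transitions are labeled by operations $\mathtt{inc}_i$, $\mathtt{dec}_i$
and $\mathtt{zero}_i$ for $i=1,2,3$. They act on three counters that range over
$\mathbb Z$ and start at $0$. A \emph{path} is a sequence of transitions from the initial
state to the final state. It is \emph{valid} if counter $i$ is $0$ at every
$\mathtt{zero}_i$, and $M$ \emph{accepts} if it has a valid path.

The halting problem of two-counter machines~\cite{Minsky} reduces to acceptance. Indeed,
with counter $3$ as scratch space, the instruction ``decrement counter $i$, which must be
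positive'' is implemented by
\[
 \mathtt{dec}_i\ (\mathtt{dec}_i\,\mathtt{inc}_3)^*\ \mathtt{zero}_i\
 (\mathtt{inc}_i\,\mathtt{dec}_3)^*\ \mathtt{zero}_3 .
\]

Fix a path with operations $o_1,\dots,o_T$. For $0\le i\le3$, define
\[
 e_{t,i}=\begin{cases}
 3&\text{if $o_t=\mathtt{inc}_i$, or $o_t=\mathtt{dec}_j$ with $j\ne i$},\\
 2&\text{otherwise},\end{cases}
 \qquad E_{t,i}=e_{1,i}\cdots e_{t,i},
\]
with $E_{0,i}=1$. If counter $i$ has value $z$ after $t$ steps, then
\begin{equation}\label{eq:counter}
 E_{t,i}/E_{t,0}=(3/2)^z .
\end{equation}

The \emph{cells} of the path are the triples $(t,i,j)$ with $0\le t\le T$, $0\le i\le3$ and
$1\le j\le4$, in lexicographic order. The 16 cells with a given $t$ form \emph{block} $t$,
and the four with given $t,i$ form \emph{group} $(t,i)$. A \emph{segment} is a non-empty
set of consecutive cells. A \emph{test} is a partition of the cells into segments together
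with a permutation $\sigma$ of these segments. The pairs $(A,\sigma A)$ are its
\emph{tiles}. We use three tests.
\begin{description}
\item[Test 1.] The segments are the single cells, and $\sigma$ is the identity.
\item[Test 2.] The segments are the single cells. Block $0$ is one cycle of $\sigma$.
 For $t\ge1$ each group of block $t$ is one cycle, except that groups $(t,0)$ and $(t,i)$
 together form one cycle when $o_t=\mathtt{zero}_i$. Each cycle follows the order of the
 cells.
\item[Test 3.] For every $t\ge1$ and $i$, the first $e_{t,i}$ cells of group $(t,i)$ form
 a segment, which $\sigma$ swaps with the cell $(t-1,i,4)$. Every other cell is a segment
 fixed by $\sigma$.
\end{description}

A \emph{layout} is a pair of maps $a,b$ from cells to positive reals, each with sum at most
$1$. We extend them additively to segments. The \emph{loss} of test $k$ and the
\emph{bonus} are
\[
 \ell_k=1-\sum_{(A,A')\text{ a tile of test }k}\sqrt{a(A)\,b(A')},
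 \qquad B=\sqrt{a(T,0,4)\,b(T,0,4)} .
\]
We have $B\le1$, and $\ell_k\ge0$ by the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:layout}
\begin{enumerate}
\item A valid path has a rational layout with $a=b$ and sum $1$ in which $a(A)=b(A')$ for
 every tile $(A,A')$. In particular, all its losses are $0$.
\item Every layout of an invalid path satisfies $B\le2^{20}\max_k\ell_k$.
\end{enumerate}
\end{lemma}

It is essential that the constant does not depend on $T$. This holds because the intended
lengths shrink at every step, and earlier errors shrink with them.

\subsection{Combining the Tests}

The process will divide its volume among the three tests. If this division were
unconstrained, a run could give nothing to a test that it is going to fail. The message
carrying the bonus must therefore become worthless as soon as any one test is neglected.
We achieve this with lines and a parabola over a finite field.

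Let $\FF$ be the field with $q=2^{22}$ elements. For each $u\in\FF$, let $\beta_u$ be a
probability distribution on $\FF$. The \emph{weight} of a function $g\colon\FF\to\FF$ is
\[
 w(g)=\prod_{u\in\FF}\beta_u(g(u))^{2/q}.
\]
A \emph{line of slope} $v$ is a function $u\mapsto c+vu$. Let $w_v$ be the total weight of
the $q$ lines of slope $v$, and let $w_*$ be the weight of $u\mapsto u^2$.

\begin{lemma}\label{lem:lines}
The number $\eta=1-\sum_{v\in\FF}w_v$ is non-negative, and $w_*\le\eta+w_v$ for every
$v\ne0$.
\end{lemma}

When all $\beta_u$ are uniform, $\eta=0$ and $w_*=q^{-2}$. So the parabola can have
positive weight at no cost, but only if every non-zero slope has at least that weight.
Fix a map $\tau\colon\FF\to\{1,2,3\}$ that assigns each test to at least $2^{20}$ non-zero
slopes.

\subsection{The Process}

A \emph{box} is a tuple of intervals $X=(I,J,(L_u)_{u\in\FF})$, called its \emph{sides}.
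Its \emph{volume} is
\[
 \Phi(X)=(|I|\,|J|)^{1/2}\prod_{u\in\FF}|L_u|^{2/q}.
\]
On receiving a box, the process cuts each $L_u$ into $q$ parts $L_u^c$, indexed by
$c\in\FF$. It then guesses a path, one transition at a time. For each cell in order, it
cuts an interval off what remains of $I$ and another off what remains of $J$. A segment $A$
thus determines intervals $I_A$ and $J_A$. To \emph{emit} a tile $(A,A')$ of test $k$ is to
output
\[
 \ch{box}!\bigl(I_A,\,J_{A'},\,(L_u^{g(u)})_{u\in\FF}\bigr)
 \quad\text{for every line $g$ whose slope $v$ has $\tau(v)=k$.}
\]

The \emph{new tiles} of block $t$ are the tiles of tests 1 and 2 within that block, and the
tiles of test 3 that involve a cell $(t,i,j)$ with $j\le3$. For $t\ge1$ they involve only
blocks $t-1$ and $t$, and their shape depends only on $o_t$.

There is a channel $\ch{run}_s$ for each state $s$ of $M$. A message on it carries the
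endpoints of all $L_u^c$, the endpoints of the cells of the latest block in $I$ and in $J$,
and the right ends of $I$ and $J$. The rules are as follows.
\begin{description}
\item[Start.] On $\ch{box}$: cut the $L_u$, cut off block $0$, emit its new tiles, and send
 a message on $\ch{run}_s$ for the initial state $s$.
\item[Step.] On $\ch{run}_s$, for each transition from $s$ to $s'$: cut off the next block,
 emit its new tiles, and send a message on $\ch{run}_{s'}$.
\item[Finish.] On $\ch{run}_s$ for the final state $s$: emit the four remaining tiles of
 test 3, which are the fixed cells $(T,i,4)$ of the latest block $T$. Also output
 $\ch{box}!(I_A,J_A,(L_u^{u^2})_{u\in\FF})$ for $A=\{(T,0,4)\}$.
\end{description}
All of these are rules of an order process. The field arithmetic only determines which
variables occur in which outputs. Every rule outputs at least two boxes.

In a call tree, a \emph{round} is an application of Start together with all the
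applications of Step and Finish along the ensuing chain of $\ch{run}$ messages. It need not
reach Finish. Its \emph{offspring} are the boxes it outputs. Its \emph{gain} is their total
volume divided by the volume of the box it received.

\begin{theorem}[gain]\label{thm:gain}
\begin{enumerate}
\item If $M$ does not accept, every round has gain at most $1$.
\item If $M$ accepts, there are an integer $R\ge2$ and a rational $\gamma>0$ such that every
 box whose side lengths are multiples of $R$ has a round of gain $1+\gamma$. In this round,
 the ratio of each side of an offspring to the corresponding side of the box is a positive
 multiple of $1/R$, and the ratio of their volumes is rational. These ratios do not depend
 on the box.
\end{enumerate}
\end{theorem}

For part 1, Lemma~\ref{lem:layout} bounds the bonus by the losses, and
Lemma~\ref{lem:lines} shows that the losses carry enough weight to pay for it.
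Appendix~\ref{app:gain} proves both lemmas and the theorem.

\section{From Gain to Polynomial Degree}\label{sec:degree}

The volume $\Phi$ has degree $3$ in the side lengths. We now refine the construction so
that the threshold falls at any prescribed rational degree. Suppose first that $1<d\le2$,
and put $\lambda=(d-1)/2$.

We add a side $Z$ to every box. During a round, the $\ch{run}$ messages carry what remains
of $Z$, and each offspring receives a new interval cut off from it. Define
\[
 \Psi(X,Z)=\Phi(X)^\lambda\,|Z|^{1-\lambda}.
\]
This is a product of powers of the side lengths. The exponents are positive rationals with
sum $3\lambda+(1-\lambda)=d$. Let $k$ be a common denominator of the exponents, and let
$m=dk$.

We also add a channel $\ch{spend}$ that converts $\Psi$ into work. It carries $m$ intervals
$Y_1,\dots,Y_m$, and for such a message we put $\Psi=\prod_j|Y_j|^{1/k}$. The remaining
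rules are these.
\begin{description}
\item[Main.] On $\ch{main}!(x,x')$: guess $x<y\le x'$, and output the box all of whose sides
 are $(x,y)$.
\item[Switch.] On $\ch{box}$: output one $\ch{spend}$ message, in which a side with exponent
 $\theta$ in $\Psi$ occurs $k\theta$ times. This preserves $\Psi$.
\item[Split.] On $\ch{spend}$, for each set of $k$ indices: cut the intervals with these
 indices in two. Output one $\ch{spend}$ message with the left parts and one with the right
 parts, copying the other intervals to both.
\end{description}

\begin{theorem}[undecidability]\label{thm:main}
Let $d>1$ be rational. From a machine $M$ one can compute an order process $P$ with
$S_P(n)=\Theta(n)$ and $W_P(n)=O(n^{d+1})$ such that
\begin{enumerate}
\item if $M$ does not accept, then $W_P(n)=\Theta(n^d)$;
\item if $M$ accepts, then $W_P(n)=\Omega(n^{d+\varepsilon})$ for some $\varepsilon>0$
 depending on $M$ and $d$.
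\end{enumerate}
The arities of the channels of $P$ depend only on $d$.
\end{theorem}

In the first case the total of $\Psi$ never increases, which bounds the number of leaves.
In the second case we multiply it by a constant in each of $\Theta(\log n)$ generations and
then spend it. Degrees above $2$ need only an outer loop. The proof is in
Appendix~\ref{app:main}.

\begin{corollary}
Let $d\ge0$ be rational. The set of order processes with work $O(n^d)$ is decidable if
$d<1$, and is not recursively enumerable if $d>1$.
\end{corollary}
\begin{proof}
If the span is bounded, so is the work. Otherwise $W_P(n)\ge S_P(n)=\Omega(n)$, as shown in
Appendix~\ref{app:span}. Thus Theorem~\ref{thm:span} decides the case $d<1$. For $d>1$,
Theorem~\ref{thm:main} reduces non-acceptance to membership in the set.\qed
\end{proof}

Consequently, for $d>1$, no computable translation followed by a decision procedure proves
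exactly the true work bounds $O(n^d)$ of order processes, whatever the target language is.
Nor does any type system with a recursively enumerable set of derivations.

\begin{remark}
One might repair the translation by mapping parallel composition to sequential composition
instead of choice. On terminating order processes this preserves work, but the resulting
programs are no longer tail-recursive. Theorem~\ref{thm:main} then says that the bound
$O(n^d)$ is undecidable for first-order recursive procedures that return nothing and only
guess, copy and compare integers.
\end{remark}

\section{Related Work}\label{sec:related}

Type systems that bound work or span have been developed for the
$\pi$-calculus~\cite{BG,BGK} and for session-typed programs~\cite{DHP}. They address
expressive languages, in which undecidability already follows from that of termination.
Our obstruction arises in a fragment where termination and span can be determined
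completely.

Sequential order programs belong to the line of work on size-change termination~\cite{LJB}
and monotonicity constraints~\cite{BA11}. Ben-Amram and Vainer~\cite{BV} decide whether a
monotonicity-constraint system has runs of length bounded in terms of the initial values,
and show that such bounds are polynomial. The closest result to ours is that of Colcombet,
Daviaud and Zuleger~\cite{CDZ}, who compute the exact exponent by means of max-plus
automata. Daviaud, Purser and Tcheng~\cite{DPT} later proved that big-O comparison of
max-plus automata is decidable as well. These results concern single chains of calls.

The known negative results in this area have a different character. Allowing constraints
with additive constants makes termination itself undecidable~\cite{BA08}. For max-plus
automata, exact comparison is undecidable~\cite{Krob} and the joint spectral radius is
uncomputable~\cite{DGM}, but both are sensitive to constant factors. As far as we know, it
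had not been shown that forking alone makes polynomial bounds undecidable for programs with
order constraints.

Several ingredients come from elsewhere. Gowers and Long~\cite{GL} obtain exponents in an
extremal problem by recursively packing cuboids and summing a power of their volumes. Our
use of volume follows that idea, and Split is the standard product construction in their
setting. Encoding counters by geometrically scaled quantities, with a price for
inaccuracy, is familiar from weighted timed games~\cite{BJM}. The lines in
Lemma~\ref{lem:lines} form a Reed--Solomon code. The analytic content of
Example~\ref{ex:perm} is due to Bristiel and Caputo~\cite{BC}.

\section{Conclusion}\label{sec:concl}

On order processes, the reduction of Shoshi et al.\ extends from termination to span
without loss. It has no exact and effective extension to work, since the bound $O(n^d)$ is
undecidable for every rational $d>1$.

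We do not know whether linear work is decidable. Our result also leaves room for sound but
incomplete analyses and for approximating the exponent, because the gap $\varepsilon$ in
Theorem~\ref{thm:main} depends on the machine. Finally, our channels have very large
arities, which we have not tried to reduce. The problem may be decidable for processes that
pass only a few integers.

\appendix

\section{Proof of the Span Theorem}\label{app:span}

A \emph{max-plus automaton} is a non-deterministic finite automaton whose transitions have
weights in $\mathbb N$. It maps a word to the largest total weight of an accepting run. We
use the main theorem of~\cite{CDZ} in the following form. Given a max-plus automaton
computing $F\colon\Sigma^*\to\mathbb N$, one can compute
$\alpha\in(\mathbb Q\cap[1,\infty))\cup\{\infty\}$ such that
$\sup\{|w| : F(w)\le n\}=\Theta(n^\alpha)$. Here $\alpha=\infty$ means that the supremum is
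infinite for large $n$.

\begin{proof}[of Theorem~\ref{thm:span}]
Let a letter be a rule together with one of its outputs. A non-empty word $w$ is
\emph{well formed} if its first rule is for $\ch{main}$ and each later rule is for the
channel of the preceding output. Such a word has a graph $G_w$, with a vertex for each
variable of the rule at each position. A comparison $u\le v$ gives an edge from $u$ to $v$,
and $u<v$ gives a \emph{strict} edge. Each argument of the selected output is joined in both
directions to the corresponding parameter at the next position. We add a strict edge from
the first parameter to the second at position $1$.

Let $L$ be the set of well-formed words whose graph has no cycle through a strict edge. For
$w\in L$, let $F(w)$ be the largest number of strict edges on a simple path in $G_w$. We
claim that a non-empty word $w$ describes a branch from $\ch{main}!(0,n)$ if and only if
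$w\in L$ and $F(w)\le n$.

The condition is necessary because all values lie in $[0,n]$. Conversely, give each vertex
the largest number of strict edges on a path ending there. These values lie in $[0,n]$ and
satisfy all the edges. By the requirement on guesses, the two initial parameters have the
least and the greatest value, and these values differ. Replacing them everywhere by $0$ and
$n$ preserves all comparisons. This proves the claim.

The graph $G_w$ has boundedly many vertices per position, and its edges join equal or
adjacent positions. Hence membership in $L$ is expressible in monadic second-order logic on
words. So is the property that a marked set of edges forms a simple path. Both properties
are therefore effectively regular~\cite{Thomas}. A max-plus automaton computes $F$ on $L$
by guessing the marking and counting the marked strict edges. Since $L$ is regular, we can
extend the automaton so that $F(w)=|w|$ outside $L$.

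If $L$ is finite, the span is bounded. Otherwise $L$ contains words of every positive
length, because it is closed under non-empty prefixes. Since $F(w)=O(|w|)$, we then have
$S_P(n)=\Omega(n)$. Moreover,
\[
 S_P(n)-1\le\sup\{|w| : F(w)\le n\}\le\max\{S_P(n),n\},
\]
so the cited theorem determines the growth of $S_P$.\qed
\end{proof}

\section{Proof of the Gain Theorem}\label{app:gain}

\begin{proof}[of Lemma~\ref{lem:layout}]
For part 1, let $a(t,i,j)=b(t,i,j)=c/E_{t,i}$, where $c$ makes the sum $1$. The tiles of
test 1 have equal sides trivially, and those of test 3 because
$e_{t,i}/E_{t,i}=1/E_{t-1,i}$. Lengths are constant on each cycle of test 2, by
\eqref{eq:counter} and validity.

For part 2, put $\delta=\sqrt{2\max_k\ell_k}$. The maps $a$ and $b$ have sum at most $1$, so
summing over the tiles of test $k$ gives
$\sum\bigl(\sqrt{a(A)}-\sqrt{b(A')}\bigr)^2\le2\ell_k$. Hence every tile of every test
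satisfies
\begin{equation}\label{eq:tile}
 \bigl|\sqrt{a(A)}-\sqrt{b(A')}\bigr|\le\delta .
\end{equation}
By \eqref{eq:tile} for tests 1 and 2, the values of $\sqrt a$ on adjacent cells of a cycle
of test 2 differ by at most $2\delta$. A cycle in a block $t\ge1$ has at most eight cells,
so $\sqrt a$ varies by at most $8\delta$ on it. On block $0$ it varies by at most
$16\delta$.

Write $x_{t,i}=\sqrt{a(t,i,4)}$. Let $t\ge1$ and $e=e_{t,i}$, and let $A$ consist of the
first $e$ cells of group $(t,i)$. By \eqref{eq:tile} for tests 3 and 1,
\[
 \bigl|\sqrt{a(A)}-x_{t-1,i}\bigr|\le2\delta .
\]
Also, $\sqrt{a(A)}$ is the Euclidean norm of a vector of $e$ numbers, each within $8\delta$
of $x_{t,i}$. Thus $|\sqrt{a(A)}-\sqrt e\,x_{t,i}|\le8\sqrt e\,\delta$. The two estimates
give
\[
 \bigl|x_{t,i}-x_{t-1,i}/\sqrt{e_{t,i}}\bigr|\le10\delta .
\]
Define the ideal values $\xi_{t,i}=x_{0,0}/\sqrt{E_{t,i}}$. We have
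$|x_{0,i}-\xi_{0,i}|\le16\delta$, and $40/\sqrt2+10\le40$. Induction on $t$ therefore shows
that
\begin{equation}\label{eq:ideal}
 |x_{t,i}-\xi_{t,i}|\le40\delta\qquad\text{for all $t,i$.}
\end{equation}

Since the path is invalid, there is a step $t$ with $o_t=\mathtt{zero}_i$ at which counter
$i$ is not zero. By \eqref{eq:counter},
\[
 |\xi_{t,i}-\xi_{t,0}|\ge\bigl(1-\sqrt{2/3}\bigr)\xi_{t,0}\ge\xi_{t,0}/6 .
\]
Groups $(t,0)$ and $(t,i)$ share a cycle, so $|x_{t,i}-x_{t,0}|\le8\delta$. By
\eqref{eq:ideal}, the left-hand side above is at most $88\delta$. Hence
$\xi_{T,0}\le\xi_{t,0}\le528\delta$, and $x_{T,0}\le568\delta$. Test 1 gives
$\sqrt{b(T,0,4)}\le569\delta$. We conclude that
$B\le569^2\delta^2\le2^{20}\max_k\ell_k$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:lines}]
Fix $v\ne0$. For every $g$, the inequality of arithmetic and geometric means gives
\begin{align*}
 w(g)&=\prod_{u\in\FF}\bigl(\beta_u(g(u))\,\beta_{u+v}(g(u+v))\bigr)^{1/q}\\
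 &\le\frac1q\sum_{u\in\FF}\beta_u(g(u))\,\beta_{u+v}(g(u+v)).
\end{align*}
Call a set $G$ of functions \emph{separated} if, for each $u$, the pairs $(g(u),g(u+v))$
with $g\in G$ are distinct. Summing the inequality over a separated set gives
$\sum_{g\in G}w(g)\le1$.

The set of all lines is separated, so $\eta\ge0$. The difference $g(u+v)-g(u)$ equals $v'v$
for a line of slope $v'$. For the parabola it equals $v^2$, because $\FF$ has characteristic
$2$. Hence the parabola together with all lines of slopes $v'\ne v$ is also separated. This
gives $w_*+(1-\eta-w_v)\le1$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:gain}]
Consider a round on a box $X$, and put
\[
 \beta_u(c)=|L_u^c|/|L_u|,\qquad a(A)=|I_A|/|I|,\qquad b(A)=|J_A|/|J|.
\]
The offspring for a tile $(A,A')$ and a line $g$ has volume
$\sqrt{a(A)b(A')}\,w(g)\,\Phi(X)$.

Suppose that the round does not reach Finish. The emitted tiles of any one test have
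disjoint segments in $I$ and disjoint segments in $J$. Their values $\sqrt{a(A)b(A')}$ thus
sum to at most $1$ by the Cauchy--Schwarz inequality, and the gain is at most
$\sum_vw_v\le1$.

If the round reaches Finish, it determines a path and a layout, and its gain is
\begin{equation}\label{eq:gain}
 \sum_{v\in\FF}w_v\bigl(1-\ell_{\tau(v)}\bigr)+w_*B
 =1-\eta-\sum_{v\in\FF}w_v\,\ell_{\tau(v)}+w_*B .
\end{equation}
If $M$ does not accept, the path is invalid. Lemma~\ref{lem:layout} and the choice of
$\tau$ give $B\le\sum_{v\ne0}\ell_{\tau(v)}$. By Lemma~\ref{lem:lines} and $B\le1$,
\[
 w_*B\le\eta B+B\min_{v\ne0}w_v\le\eta+\sum_{v\ne0}w_v\,\ell_{\tau(v)} .
\]
So \eqref{eq:gain} is at most $1$, which proves part 1.

If $M$ accepts, follow a valid path with the layout of Lemma~\ref{lem:layout}(1), and take
every $\beta_u$ uniform. Let $R$ be a common denominator of $1/q$ and the values of the
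layout. All cut points are integers when $R$ divides the side lengths. By \eqref{eq:gain},
the gain is $1+B/q^2$. Each offspring has relative volume $a(A)/q^2$ for some segment $A$,
which is rational. This proves part 2.\qed
\end{proof}

\section{Proof of the Undecidability Theorem}\label{app:main}

Until the last paragraph, $1<d\le2$ and $P$ is the process of Section~\ref{sec:degree}.

\begin{lemma}\label{lem:spend}
Split does not increase the total of $\Psi$. If a $\ch{spend}$ message satisfies
$|Y_j|\le2^{-d-1}\Psi$ for all $j$, then it is the root of a call tree with at least
$2^{-d-1}\Psi$ leaves.
\end{lemma}
\begin{proof}
Let $p_1,\dots,p_k$ be the relative lengths of the left parts. The first claim is
$\prod p_j^{1/k}+\prod(1-p_j)^{1/k}\le1$, which follows from the inequality of arithmetic
and geometric means.

For the second, put $h_j=\lfloor\log_2|Y_j|\rfloor$ and $h=\lfloor\sum_jh_j/k\rfloor$. Since
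$m/k=d$, we have $h>\log_2\Psi-d-1\ge h_j$ for every $j$. We use McNaughton's wrap-around
schedule~\cite{McN}. List the indices in order, repeating $j$ exactly $h_j$ times. Keep the
first $hk$ entries, and assign the entry at position $p$ to level $p\bmod h$. Each of the
$h$ levels receives $k$ indices, which are distinct because $h_j\le h$. At each level, apply
Split with those indices to all messages, cutting as evenly as possible. Interval $j$ is
halved at most $h_j$ times, so all cuts are possible. The tree has $2^h$ leaves.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
\emph{Counting nodes.} Every $\ch{run}$ node of a call tree has a $\ch{box}$ sibling and no
$\ch{run}$ sibling. So there are at most as many $\ch{run}$ nodes as $\ch{box}$ nodes.
Delete the root and the $\ch{run}$ nodes, making the offspring of each round the children of
its box. In this \emph{contracted tree}, every inner node has at least two children unless
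it applies Switch, and a branch contains at most one Switch. If the contracted tree has $N$
leaves, it thus has at most $3N$ nodes, and the call tree has at most $6N+1$.

\emph{Bounds for every $M$.} The boxes that have no box below them have non-overlapping
sides $Z$, so there are at most $n$ of them. Every $\ch{box}$ or $\ch{spend}$ message has
$1\le\Psi\le n^d$. By Lemma~\ref{lem:spend}, each of these boxes accounts for at most $n^d$
leaves. Hence $W_P(n)=O(n^{d+1})$. Applying Switch at once to the box with all sides
$(0,n)$ gives $W_P(n)=\Omega(n^d)$, by the same lemma and $d>1$.

Along a branch, Start, Step and Finish strictly decrease the length of $Z$ or of its
remainder, and Split strictly decreases $\sum_j|Y_j|$. Hence $S_P(n)=O(n)$. The span is
unbounded because the work is, so $S_P(n)=\Theta(n)$ by Theorem~\ref{thm:span}.

\emph{If $M$ does not accept.} Consider a round. For an offspring $c$, let $\phi_c$ be its
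volume and $z_c$ the length of its side $Z$, both relative to the parent box. We have
$\sum\phi_c\le1$ by Theorem~\ref{thm:gain}, and $\sum z_c\le1$. H\"older's inequality gives
\[
 \sum_c\phi_c^{\lambda}z_c^{1-\lambda}\le
 \Bigl(\sum_c\phi_c\Bigr)^{\lambda}\Bigl(\sum_cz_c\Bigr)^{1-\lambda}\le1 .
\]
So in the contracted tree, the total of $\Psi$ over the children of a node never exceeds
its value at the node. Since $\Psi\ge1$ at the leaves, $N\le n^d$. Therefore
$W_P(n)=\Theta(n^d)$.

\emph{If $M$ accepts.} Take the round of Theorem~\ref{thm:gain}(2), and divide $Z$ in the
rational proportions $z_c=\phi_c/(1+\gamma)$. Replace $R$ by a multiple that is also a
common denominator of the $z_c$. This round multiplies the total of $\Psi$ by
\[
 \sum_c\phi_c^\lambda z_c^{1-\lambda}=(1+\gamma)^\lambda .
\]

Choose $\kappa\in(0,1)$ with $(1-\kappa)d>1$, and let $j=\lfloor\kappa\log_Rn\rfloor$. Let
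Main choose the largest multiple $n'$ of $R^j$ with $n'\le n$; then $n'\ge n/2$. Apply the
round to all boxes for $j$ generations. This is possible because all lengths in generation
$i$ are multiples of $R^{j-i}$. In the last generation, the total of $\Psi$ is at least
$(n/2)^d(1+\gamma)^{\lambda j}$.

Every side in that generation has length between $n^{1-\kappa}/2$ and $n$. Each box
therefore has $\Psi\ge(n^{1-\kappa}/2)^d$, which is at least $2^{d+1}n$ for large $n$. So
Lemma~\ref{lem:spend} applies to each of them after Switch, and
\[
 W_P(n)\ge2^{-d-1}(n/2)^d(1+\gamma)^{\lambda j}=\Omega(n^{d+\varepsilon}),
 \qquad\varepsilon=\lambda\kappa\log_R(1+\gamma)>0 .
\]

\emph{Degrees above $2$.} Given the process for $d-1$, add a new initial channel that turns
$(x,x')$ into $\ch{loop}!(x,x,x')$. On $\ch{loop}!(x,y,x')$, guess $y<y'\le x'$ and output
$\ch{main}!(x,x')\PAR\ch{loop}!(x,y',x')$, where $\ch{main}$ is the old initial channel.
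This starts up to $n$ independent copies of the old process. It multiplies the work by
$\Theta(n)$ and adds $O(n)$ to the span. The theorem follows for all rational $d>1$ by
induction on $\lceil d\rceil$.\qed
\end{proof}

\end{document}
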